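# A short proof of the regularization error estimate for state constrained Neumann control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Krumbiegel and Rösch estimated the error of the virtual control regularization of a Neumann control problem with interior state constraints. We prove a slightly stronger estimate by comparing the cost of each optimal solution with that of one explicit competitor. No optimality condition, adjoint state, multiplier or boundary regularity is used. We assume a Slater point, a Hölder continuous state bound, and a measure density condition on the subdomain carrying the constraint. The last condition is not in the original statement but is required by the original proof. An example shows that it cannot be omitted.

**Keywords:** optimal control, state constraints, boundary control, virtual control, regularization error.

## 1. Problem formulation

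The subject of this note is the problem

$$
(\mathrm P)\quad\left\{\begin{array}{ll}
\text{minimize} & J(y,u):=\frac12\|y-y_d\|^2+\frac\nu2\|u\|_\Gamma^2\\[2pt]
\text{subject to} & -\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
& u_a\le u\le u_b\ \text{ a.e. on }\Gamma,\qquad y\ge y_c\ \text{ a.e. in }\Omega'.
\end{array}\right.
$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$, and $\Omega'$ is a nonempty open set with $\overline{\Omega'}\subset\Omega$. The norms of $L^2(\Omega)$ and $L^2(\Gamma)$ are written $\|\cdot\|$ and $\|\cdot\|_\Gamma$. The data are $y_d\in L^2(\Omega)$, $y_c\in C^{0,\alpha}(\Omega')$ with $0<\alpha\le1$, and real numbers $u_a\le u_b$ and $\nu>0$.

The regularization adds a virtual control $v\in L^2(\Omega)$:

$$
(\mathrm P_\varepsilon)\quad\left\{\begin{array}{ll}
\text{minimize} & J_\varepsilon(y,u,v):=J(y,u)+\frac\psi2\|v\|^2\\[2pt]
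\text{subject to} & -\Delta y+y=\phi v\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
& u_a\le u\le u_b\ \text{ a.e. on }\Gamma,\qquad y\ge y_c-\xi v\ \text{ a.e. in }\Omega'.
\end{array}\right.
$$

The parameters $\psi,\phi,\xi>0$ are arbitrary functions of $\varepsilon>0$. Let $(\bar u,\bar y)$ and $(\bar u_\varepsilon,\bar v_\varepsilon,\bar y_\varepsilon)$ denote the optimal solutions.

The main theorem of Krumbiegel and Rösch (2008), cited below as KR, is their Theorem 4. For $d=2$, a $C^{1,1}$ boundary, $\alpha<1$ and a Slater point, it asserts that

$$
\nu\|\bar u-\bar u_\varepsilon\|_\Gamma^2+\|\bar y-\bar y_\varepsilon\|^2+\frac\psi2\|\bar v_\varepsilon\|^2
\le C_1\big((\xi+\phi)\|\bar v_\varepsilon\|\big)^{\frac{\alpha}{\alpha+1}}+C_2\frac{\phi^2}{\psi}.\tag{1}
$$

For $\phi<\sqrt\psi$ they deduce the rate

$$
\nu\|\bar u-\bar u_\varepsilon\|_\Gamma^2+\|\bar y-\bar y_\varepsilon\|^2\le C\Big(\frac{(\xi+\phi)^2}{\psi}\Big)^{\frac{\alpha}{\alpha+2}}.\tag{2}
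$$

Their proof adds the variational inequalities of the two problems and transforms the sum by means of the adjoint equations. It also relies on $W^{1,p}$ regularity up to the boundary and on an interpolation lemma. A case distinction then leads from (1) to (2).

Related estimates are known for the limiting case $\phi=0$, which is the Moreau–Yosida penalty with parameter $\psi/\xi^2$. Hintermüller and Hinze (2009) work with the measure-valued multiplier of the state constraint. Hintermüller, Schiela and Wollner (2014) obtain rates from an $L^1$ bound on the approximate multipliers and interpolation. Deckelnick, Hinze and Jordan (2015, Section 3) give a compact version of this argument, based on the optimality systems of both problems. For semilinear equations, Krumbiegel, Neitzel and Rösch (2012) derive error estimates from second order conditions.

We regard both problems as least norm problems in one Hilbert space. The error is then controlled by an average over a ball, the triangle inequality and the parallelogram law. This gives (1) with $C_2=0$, so (2) follows by a division, with no smallness condition and no case distinction. The argument is the same in every dimension.

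The individual tools are not new. The convex combination with a Slater point is used by KR and goes back at least to Robinson (1975). Trading Hölder continuity against an $L^2$ bound is the idea of Lemma 4 of KR, and it appears with a mesh size as the free length in Hintermüller and Hinze (2009). The midpoint argument is the one from the Hilbert projection theorem. Our contribution is to show that these tools suffice without any dual argument.

One hypothesis must be made explicit. KR state no condition on the shape of $\Omega'$, but (1) and (2) can fail if $\Omega'$ has a cusp. We therefore impose a measure density condition (Assumption 2). It holds for every Lipschitz subdomain, and also in every case in which the proof of KR is valid (Remark 1).

Section 2 fixes the notation and the one regularity fact we need. Section 3 contains the proof. Section 4, which the proof does not use, gives the counterexample and shows that the rate for the total error is optimal.

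## 2. Solution operators and regularity

By the Lax–Milgram lemma, the state of $(\mathrm P_\varepsilon)$ is $y=S_1u+\phi S_2v$. Here $S_1:L^2(\Gamma)\to H^1(\Omega)$ and $S_2:L^2(\Omega)\to H^1(\Omega)$ are the bounded linear operators defined by

$$
(S_1u,w)_{H^1(\Omega)}=\int_\Gamma uw\,ds,\qquad (S_2v,w)_{H^1(\Omega)}=\int_\Omega vw\,dx\qquad\forall w\in H^1(\Omega).
$$

Taking $w=S_2v$ gives

$$
\|S_2v\|\le\|v\|.\tag{3}
$$

We use the textbook interior estimate (Evans, 2010, Section 6.3.1, Theorem 2): if $y\in H^1(\Omega)$ solves $-\Delta y+y=0$ weakly, then $\|y\|_{H^k(V)}\le C(k,V,\Omega)\|y\|$ for every $k\in\mathbb N$ and every open $V\subset\subset\Omega$.

**Lemma 1** *There is a constant $L$ such that, for every $u$ with $u_a\le u\le u_b$, the function $g=y_c-S_1u$ satisfies $|g(x)-g(x')|\le L|x-x'|^\alpha$ for all $x,x'\in\Omega'$.*

*Proof.* Fix $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $\overline{\Omega'}$. The interior estimate with $k>1+d/2$ and the Sobolev embedding yield

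$$
\|\eta S_1u\|_{C^1(\mathbb R^d)}\le C\|S_1u\|\qquad\forall u\in L^2(\Gamma).\tag{4}
$$

The right-hand side is bounded for $u_a\le u\le u_b$. Thus these states are uniformly Lipschitz, and hence uniformly $\alpha$-Hölder, on the bounded set $\Omega'$. Finally, $y_c$ is $\alpha$-Hölder. ∎

Now define the affine map

$$
z(u,v):=\big(S_1u+\phi S_2v-y_d,\ \sqrt\nu\,u,\ \sqrt\psi\,v\big)\in H:=L^2(\Omega)\times L^2(\Gamma)\times L^2(\Omega),
$$

and write $|\cdot|_H$ for the Hilbert norm of $H$. Then $J_\varepsilon=\frac12|z(u,v)|_H^2$. So $(\mathrm P_\varepsilon)$ minimizes $|z(u,v)|_H$ over a closed convex set of pairs $(u,v)$, and (P) is the same problem restricted to $v=0$. By strong convexity, both problems are uniquely solvable as soon as (P) has a feasible control.

## 3. Regularization error estimate

### 3.1. Assumptions and feasibility

**Assumption 1** There are $\hat u\in L^2(\Gamma)$ and $\tau>0$ with $u_a\le\hat u\le u_b$ a.e. on $\Gamma$ and $S_1\hat u\ge y_c+\tau$ in $\Omega'$.

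**Assumption 2** There is $\kappa>0$ with $|\Omega'\cap B_h(x)|\ge\kappa h^d$ for all $x\in\Omega'$ and $0<h\le1$.

**Remark 1** Assumption 1 is that of KR. Assumption 2 follows from the inequality in their Lemma 4, which they apply on $\Omega'$:

$$
\|f\|_{L^\infty(\Omega')}\le C\|f\|_{C^{0,\alpha}(\Omega')}^{\frac d{2\alpha+d}}\|f\|_{L^2(\Omega')}^{\frac{2\alpha}{2\alpha+d}}.
$$

Indeed, $f=(h^\alpha-|\cdot-x|^\alpha)_+$ has maximum $h^\alpha$, Hölder norm at most $2$, and $L^2(\Omega')$ norm at most $h^\alpha|\Omega'\cap B_h(x)|^{1/2}$. Inserting this $f$ gives $h^d\le C|\Omega'\cap B_h(x)|$. So Assumption 2 excludes no case covered by their proof.

Put $\bar z=z(\bar u,0)$, $\hat z=z(\hat u,0)$ and $z_\varepsilon=z(\bar u_\varepsilon,\bar v_\varepsilon)$. The first two do not depend on $\varepsilon$. The total error $E:=|\bar z-z_\varepsilon|_H$ satisfies

$$
E^2=\nu\|\bar u-\bar u_\varepsilon\|_\Gamma^2+\|\bar y-\bar y_\varepsilon\|^2+\psi\|\bar v_\varepsilon\|^2 .
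$$

We also set

$$
s:=(\xi+\phi)\|\bar v_\varepsilon\|,\qquad r:=\frac{\xi+\phi}{\sqrt\psi},\qquad \theta:=\frac{2\alpha}{2\alpha+d}.
$$

The constants $C,c>0$ below do not depend on $\varepsilon,\psi,\phi,\xi$.

**Lemma 2** *Let Assumptions 1 and 2 hold, let $0<h\le1$, and put*

$$
M:=Lh^\alpha+\frac{s}{\sqrt{\kappa h^d}},\qquad\delta:=\frac{M}{M+\tau}.
$$

*Then $u_\delta:=(1-\delta)\bar u_\varepsilon+\delta\hat u$ is feasible for* (P).

*Proof.* Let $g=y_c-S_1\bar u_\varepsilon$ and $w=\phi S_2\bar v_\varepsilon+\xi\bar v_\varepsilon$. The constraint of $(\mathrm P_\varepsilon)$ says that $g\le w$ a.e. in $\Omega'$, and $\|w\|\le s$ by (3). For $x\in\Omega'$, average over $A=\Omega'\cap B_h(x)$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$
g(x)\le Lh^\alpha+\frac1{|A|}\int_Aw\,dx'\le Lh^\alpha+\frac{s}{\sqrt{|A|}}\le M .
$$

Hence $y_c-S_1u_\delta\le(1-\delta)M-\delta\tau=0$ in $\Omega'$. The control bounds hold by convexity. ∎

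### 3.2. Error estimates

**Theorem 1** *Under Assumptions 1 and 2, for all $\psi,\phi,\xi>0$,*

$$
\nu\|\bar u-\bar u_\varepsilon\|_\Gamma^2+\|\bar y-\bar y_\varepsilon\|^2+\psi\|\bar v_\varepsilon\|^2\le C\big((\xi+\phi)\|\bar v_\varepsilon\|\big)^{\frac{2\alpha}{2\alpha+d}}.\tag{5}
$$

*Proof.* We must show that $E^2\le Cs^\theta$. The midpoint of $(\bar u,0)$ and $(\bar u_\varepsilon,\bar v_\varepsilon)$ is feasible for $(\mathrm P_\varepsilon)$, so $|\bar z+z_\varepsilon|_H\ge2|z_\varepsilon|_H$. The parallelogram law gives

$$
E^2\le2\big(|\bar z|_H^2-|z_\varepsilon|_H^2\big)\le4|\bar z|_H\big(|\bar z|_H-|z_\varepsilon|_H\big).\tag{6}
$$

In particular $E^2\le2|\bar z|_H^2$, so we may assume $s\le1$.

Replacing $\bar v_\varepsilon$ by $0$ deletes the third component of $z_\varepsilon$ and, by (3), moves the first by at most $s$. Thus $|z(\bar u_\varepsilon,0)|_H\le|z_\varepsilon|_H+s$. Since the control $u_\delta$ of Lemma 2 is feasible for (P),

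$$
|\bar z|_H\le|z(u_\delta,0)|_H\le(1-\delta)|z(\bar u_\varepsilon,0)|_H+\delta|\hat z|_H\le|z_\varepsilon|_H+s+\frac M\tau|\hat z|_H.\tag{7}
$$

Choose $h=s^{2/(2\alpha+d)}$, or let $h\to0$ if $s=0$. Then $M=(L+\kappa^{-1/2})s^\theta$. As $s\le s^\theta$, inequality (7) becomes

$$
|\bar z|_H-|z_\varepsilon|_H\le Cs^\theta,\tag{8}
$$

and (6) completes the proof. ∎

**Corollary 1** *Under Assumptions 1 and 2, for all $\psi,\phi,\xi>0$,*

$$
\nu\|\bar u-\bar u_\varepsilon\|_\Gamma^2+\|\bar y-\bar y_\varepsilon\|^2+\psi\|\bar v_\varepsilon\|^2\le C\Big(\frac{(\xi+\phi)^2}{\psi}\Big)^{\frac\alpha{\alpha+d}}.\tag{9}
$$

*Proof.* We have $s=r\sqrt\psi\,\|\bar v_\varepsilon\|\le rE$. So (5) gives $E^{2-\theta}\le Cr^\theta$, and $\theta/(2-\theta)=\alpha/(\alpha+d)$. ∎

For $d=2$, estimate (5) contains (1) with $C_2=0$. Estimate (9) contains both (2) and the bound on $\|\bar v_\varepsilon\|$ in Corollary 1 of KR.

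**Remark 2** The same rate holds for a feasible control, as in Remark 1 of KR. Take $\delta$ as in the proof of Theorem 1 if $0<s\le1$, take $\delta=0$ if $s=0$, and take $\delta=1$ if $s>1$. Then $u_\delta$ is feasible for (P), and

$$
\|u_\delta-\bar u_\varepsilon\|_\Gamma^2\le C\delta^2\le C\delta\le Cs^\theta\le C(rE)^\theta\le Cr^{\frac{2\alpha}{\alpha+d}}.
$$

Since $S_1$ is bounded, $\nu\|\bar u-u_\delta\|_\Gamma^2+\|\bar y-S_1u_\delta\|^2\le Cr^{2\alpha/(\alpha+d)}$.

**Remark 3** Without Assumption 2 the proof still yields an estimate. Let $m(h)=\inf_{x\in\Omega'}|\Omega'\cap B_h(x)|$. This is positive, because finitely many balls of radius $h/2$ centred in $\Omega'$ cover $\Omega'$. Lemma 2 holds with $m(h)$ in place of $\kappa h^d$. From (6), (7), $m(h)\le|\Omega|$, $s\le rE$ and Young's inequality we get

$$
E^2\le C\Big(h^\alpha+\frac{r^2}{m(h)}\Big)\qquad(0<h\le1).
$$

So under Assumption 1 alone, $E\to0$ as $r\to0$.

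### 3.3. The three-dimensional case

For $d=3$, Theorem 1 gives Corollary 4 of KR with $C_2=0$, and (9) bounds $E^2$ by $Cr^{2\alpha/(\alpha+3)}$. Their Corollary 5 is printed with the different bound

$$
C\big((\xi+\phi)^p/\psi\big)^{\frac{\alpha}{3\alpha+3}},\qquad p=\frac{8\alpha+6}{2\alpha+3}>2.
$$

If $\psi\ge1$, this follows from (9) and $E\le C$, because $(\xi+\phi)^p/\psi\ge r^p$ and $p/(3\alpha+3)\le2/(\alpha+3)$.

It cannot hold for all parameters. Replacing $(\xi,\phi,\psi)$ by $(\lambda\xi,\lambda\phi,\lambda^2\psi)$ only rescales $v$ and leaves the error unchanged, whereas the printed bound tends to zero with $\lambda$. Estimate (9) is invariant under this scaling.

## 4. Example

Fix $x_0\in\overline{\Omega'}$. Let $Y(x)=e^{x_1-b}$ with $b=\sup_{x\in\Omega}x_1$. Then $-\Delta Y+Y=0$, and $\tau\le Y\le1$ in $\Omega$ for some $\tau>0$. Choose

$$
\nu=1,\qquad u_a=-1,\qquad u_b=1,\qquad y_c(x)=-|x-x_0|^\alpha .
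$$

Assumption 1 holds with $\hat u=\partial_nY$, for which $S_1\hat u=Y$.

By (4) and the Riesz representation theorem, there is $q\in L^2(\Omega)$ with $(q,S_1u)_{L^2(\Omega)}=(S_1u)(x_0)$ for all $u$. With $y_d=-q$ we have

$$
J(y,u)-J(0,0)=(q,y)_{L^2(\Omega)}+\tfrac12\|y\|^2+\tfrac12\|u\|_\Gamma^2.\tag{10}
$$

Every feasible state of (P) has $y(x_0)\ge0$, and $u=0$ is feasible. Hence $\bar u=0$ and $\bar y=0$.

Now take $\psi=1$ and $\xi=\phi=\varepsilon$. For small $\varepsilon$, define $\rho>0$ by

$$
\varepsilon^2=\rho^\alpha|A_\rho|/\tau,\qquad A_\rho=\Omega'\cap B_\rho(x_0).
$$

The right-hand side of the first equation is continuous and strictly increasing in $\rho$, so $\rho$ is well defined and tends to zero with $\varepsilon$.

**Lemma 3** *For these data and all small $\varepsilon$,*

$$
|\bar z|_H^2-|z_\varepsilon|_H^2\ge\tfrac\tau2\rho^\alpha\qquad\text{and}\qquad\|\bar y-\bar y_\varepsilon\|\ge c\rho^\alpha .
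$$

*Proof.* Put $t=\rho^\alpha\le1$, $u=-t\hat u$ and $v=(t/\varepsilon)\chi_{A_\rho}$. The corresponding state is $y=-tY+tS_2\chi_{A_\rho}$. By the weak maximum principle $S_2\chi_{A_\rho}\ge0$, so $y\ge-t$. Also $y_c-\varepsilon v\le-t$, both on $A_\rho$ and on $\Omega'\setminus A_\rho$. Thus $(u,v)$ is feasible for $(\mathrm P_\varepsilon)$.

We have $\frac12\|v\|^2=\tau t/2$. By (10) and (3), for small $\varepsilon$,

$$
J_\varepsilon(y,u,v)-J(0,0)\le-\tau t+t\|q\|\,|A_\rho|^{1/2}+Ct^2+\tfrac12\tau t\le-\tfrac14\tau t .
$$

The optimal cost is no larger, which proves the first claim. Then (10) gives $(q,\bar y_\varepsilon)_{L^2(\Omega)}\le-\tau t/4$, which proves the second. ∎

**Assumption 2 cannot be omitted.** Let $\Omega$ be the unit disc, $x_0=0$, and

$$
\Omega'=\{x:\ 0<x_1<\tfrac12,\ |x_2|<e^{-1/x_1}\}.
$$

Then $|A_\rho|\le2\rho e^{-1/\rho}$, so $\varepsilon^2\le e^{-1/\rho}$ for small $\varepsilon$. Lemma 3 gives

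$$
\|\bar y-\bar y_\varepsilon\|\ge c\,|\ln\varepsilon|^{-\alpha}.
$$

Since $\|\bar v_\varepsilon\|\le|\bar z|_H$, the right-hand sides of (1) and (2) are bounded by positive powers of $\varepsilon$. Both estimates therefore fail for this subdomain.

**The exponent in (9) is optimal.** Let Assumption 2 hold. Since $|A_\rho|\le C\rho^d$, we have $\rho^\alpha\ge c\varepsilon^{2\alpha/(\alpha+d)}$. For small $\varepsilon$ we have $s=2\varepsilon\|\bar v_\varepsilon\|\le1$, so Lemma 3 and (8) give $\rho^\alpha\le Cs^\theta$. Hence

$$
E\ge\|\bar v_\varepsilon\|\ge c\,\varepsilon^{\frac\alpha{\alpha+d}},
$$

which matches (9), as $r=2\varepsilon$. This concerns the total error $E$. We make no optimality claim for the control error alone.
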